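\documentclass[10pt,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{thmA}{Theorem A}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\e}{\varepsilon}
\newcommand{\de}{\delta}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\title[Sharp bounds for leaf stripping]{Sharp Bounds for Leaf Stripping on Uniform and Preferential Attachment Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The leaf-stripping algorithm looks for the root of a randomly grown tree by deleting all leaves, round after round. On uniform attachment trees it is known to keep the root with probability $1-\e$ while keeping a number of vertices polynomial in $1/\e$. We show that $3/\e$ vertices suffice for small $\e$, that the order $1/\e$ is necessary, and we identify the best constant. We also find the optimal exponent for this algorithm on every affine preferential attachment tree; on the Barab\'asi--Albert tree the size needed is of order $\e^{-2}$. The same exponents hold when uniformly random leaves are deleted one at a time. This confirms a conjecture of Addario-Berry, Brandenberger, Briend, Broutin and Lugosi.
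\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

How well can the first vertex of a randomly grown tree be recovered from the shape of the tree? The question was raised by Haigh \cite{haigh} and now has a large literature; see \cite{SZ,BDL,KL,CCLLR,AFKLT,CDL} and the references there.

The basic model is the uniform attachment tree, or random recursive tree, $T_n$. Its vertices $1,\dots,n$ arrive in order, and each vertex after the first is joined to a uniformly random earlier one. A root-finding algorithm sees $T_n$ without its labels and returns a \emph{confidence set} of vertices; it errs if this set misses vertex $1$. Bubeck, Devroye and Lugosi \cite{BDL} proved that error probability $\e$ can be achieved with a size that does not depend on $n$. The least possible size is $\exp(\Theta(\sqrt{\log(1/\e)}))$ \cite{BDL,AFKLT}. For the simpler method of ranking vertices by Jordan centrality, Coll Josifov, Devroye and Lugosi \cite{CDL} recently showed that $66/\e$ vertices suffice, which is the right order for that method.

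This paper is about \emph{leaf stripping}, which was analyzed by Addario-Berry, Brandenberger, Briend, Broutin and Lugosi \cite{ABBBL}. Call a vertex a leaf if its degree is at most one, and let a \emph{round} consist of deleting all current leaves at once. The height of $T_n$ is concentrated around
\[
m_n=\Big\lceil e\log n-\frac32\log\log(n+1)\Big\rceil ,
\]
see \cite{AF}, and we write $R_k(T_n)$ for the set of vertices left after $m_n-k$ rounds. The main theorem of \cite{ABBBL} gives $c,\gamma>0$ such that, for $k=\lceil c\log(2/\e)\rceil$ and large $n$,
\begin{equation}\label{eq:old}
\P\big\{1\in R_k(T_n)\text{ and }|R_k(T_n)|\le\e^{-\gamma}\big\}\ge1-\e .
\end{equation}
The exponent produced by the proof exceeds $8e\log2>15$. The same paper shows that a size $\e^{-\gamma'}$ is necessary for some $\gamma'>0$. To our knowledge neither bound has been improved. Our first result determines both the exponent and the leading constant. It involves a number $\kappa_0\le2$ that is identified in Theorem~\ref{thm:const}.

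\begin{thm}\label{thm:main}
Let $T_n$ be the uniform attachment tree, and write $R_k=R_k(T_n)$.
\begin{enumerate}
\item There are $c,C>0$ such that for all $\e\in(0,1)$, with $k=\lceil e\log(c/\e)\rceil$, and all large $n$,
\[
\P\{1\in R_k\text{ and }|R_k|\le C/\e\}\ge1-\e .
\]
\item Fix $\de\in(0,1)$. If $\e$ is small enough, then for all large $n$ there is $k=k(n,\e)=e\log(1/\e)+O(1)$ such that
\[
\P\big\{1\in R_k\text{ and }|R_k|\le(1+\de)e^{1/e}\kappa_0/\e\big\}\ge1-\e .
\]
\item Fix $\de\in(0,1)$. If $\e$ is small enough, then for all large $n$, every $k$ with $\P\{1\in R_k\}\ge1-\e$ satisfies
\[
\P\{|R_k|\ge(1-\de)\kappa_0/\e\}\ge1-\e .
\]
For infinitely many $n$ this remains true with $e^{1/e}\kappa_0$ in place of $\kappa_0$.
\end{enumerate}
\end{thm}

Since $2e^{1/e}<3$, part (ii) gives a confidence set of size at most $3/\e$, and by (iii) the constant in (ii) cannot be lowered. The proof shows that the error probability times the size of the output is asymptotically $\kappa_0$. The extra factor $e^{1/e}$ is the cost of using a whole number of rounds, since one round divides the size by about $e^{1/e}$.

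Our method also answers two questions from \cite{ABBBL}. One asks for an analysis of leaf stripping on preferential attachment trees, where it is the peeling procedure of Sreedharan, Magner, Grama and Szpankowski \cite{SMGS}. The other is the conjecture that the \emph{greedy likelihood} algorithm of Navlakha and Kingsford \cite{NK}, which on a uniform attachment tree deletes one uniformly random leaf at a time, performs similarly to leaf stripping. To state the answers, fix
\[
\alpha\in[0,1)\cup\{-1,-\tfrac12,-\tfrac13,\dots\},\qquad a=1-\alpha .
\]
The \emph{$\alpha$-attachment tree} starts from the edge $\{1,2\}$, and for $i\ge2$ vertex $i+1$ is joined to $v\in[i]$ with probability
\[
\frac{a+\alpha(\deg_{T_i}(v)-1)}{i-2\alpha}.
\]
The value $\alpha=0$ gives uniform attachment. Attachment proportional to $\deg(v)+b$, with $b>-1$, is $\alpha=1/(2+b)$; in particular the Barab\'asi--Albert tree is $\alpha=1/2$. The diffusion on the $d$-regular tree of \cite{SZ,KL} is $\alpha=-1/(d-2)$. We state both algorithms with a prescribed output size $K$, so that they need no knowledge of $\alpha$.

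\begin{alg}[Leaf stripping]
Perform rounds until at most $K$ vertices remain, and let $A_K(T_n)$ be the set of these vertices.
\end{alg}

\begin{alg}[Random leaf removal]
Delete a uniformly random leaf of the current tree until at most $K$ vertices remain, and let $A'_K(T_n)$ be the set of these vertices.
\end{alg}

\begin{thm}\label{thm:general}
Let $T_n$ be the $\alpha$-attachment tree, and let $\nu_\alpha$ be the smallest positive solution of $a\nu e^{1+\alpha\nu}=1$. There are $C,\kappa_\alpha,\kappa'_\alpha\in(0,\infty)$, depending only on $\alpha$, such that the following hold.
\begin{enumerate}
\item For all $n\ge2$ and $K\ge1$, both $\P\{1\notin A_K(T_n)\}$ and $\P\{1\notin A'_K(T_n)\}$ are at most $CK^{-a}$.
\item As $K\to\infty$ and $n/K\to\infty$, the set of limit points of $K\,\P\{1\notin A_K(T_n)\}^{1/a}$ is the interval $[\kappa_\alpha,e^{\nu_\alpha}\kappa_\alpha]$.
\item As $K\to\infty$ and $n/K\to\infty$, we have $\P\{1\notin A'_K(T_n)\}\sim(\kappa'_\alpha/K)^a$.
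\end{enumerate}
\end{thm}

Thus, for both algorithms, a size of order $\e^{-1/(1-\alpha)}$ is necessary and sufficient for error probability $\e$. Formula \eqref{eq:kappa} expresses the constants through the limit law of the number of vertices needed to reach a given height. For uniform attachment we can say more.

\begin{thm}\label{thm:const}
Let $q=e^{-1/e}$, and let $\Psi$ be the unique solution on $[0,\infty)$ of $\Psi'(x)=-q\Psi(x)\Psi(qx)$ with $\Psi(0)=1$. Then
\[
\kappa_0=\int_0^\infty\big(1-x\Psi(x)\big)\,dx,\qquad 1.32<\kappa_0\le2,\qquad\text{and}\qquad\kappa'_0>2.16 .
\]
\end{thm}

So greedy likelihood has the same exponent as leaf stripping, but $\kappa_0'>\kappa_0$: when it is stopped at the typical size of $R_k$, with $k$ large, it errs more often than $R_k$ does.

\medskip
\noindent{\bf Remarks.}
\begin{itemize}
\item The sets visited by either algorithm are nested. Hence any stopping rule that leaves at most $K$ vertices, even one that depends on the observed tree, returns a subset of $A_K$ or $A'_K$. The lower bounds in Theorem~\ref{thm:general} apply to all such rules.
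\item Our bounds are sharp for these two algorithms, not among all algorithms. Smaller confidence sets are available for uniform attachment and regular trees \cite{AFKLT}, and size $\e^{-1+o(1)}$ is achievable on the Barab\'asi--Albert tree \cite{CCLLR}.
\item We take from \cite{ABBBL} the idea of studying the survival of the root by cutting the edge $\{1,2\}$. Decomposing the tree at its earliest vertices is also done in \cite{BDL,ABBBL}. In place of the tree-flipping involution of \cite{ABBBL}, we count the surviving vertices directly in a branching process, and use A\"id\'ekon's results on branching random walks \cite{aidekon}. The branching-process approach to the height is that of Pittel \cite{pittel}. The equation for $\Psi$ is the Laplace transform of an integral equation from Drmota's study of the height \cite{drmota}. Leaf removal with random delays has been used for leader election \cite{MSZ}.
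\item For a fixed number of rounds, the proportion of surviving vertices is a fringe statistic in the sense of Aldous \cite{aldous}; see \cite{SKHK} for a recent study in random recursive trees. Here the number of rounds is within a constant of the height, so we need estimates that are uniform in the number of rounds.
\end{itemize}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$, and $\|\cdot\|_p$ for the $L^p$ norm. For a vertex $v$ of a rooted tree $T$, the subtree formed by $v$ and its descendants is $T^{v,\downarrow}$. The letters $c,C$ denote positive constants that may change from line to line. They, and the constants implicit in $O(\cdot)$, may depend on $\alpha$ and on fixed parameters such as $p$, $\de$ and $\eta$, but never on $n$, $K$, $\e$, or the variable $h$ introduced below. Unless we say otherwise, $\alpha$ is arbitrary.

\section{Preliminaries}

\subsection{Embedding in continuous time}\label{sec:embedding}
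Let $\U=\bigcup_{j\ge0}\N^j$ be the Ulam--Harris tree, and write $|u|=j$ for $u\in\N^j$. The root is born at time $0$. Independently of all other nodes, a node that has been born and has $j$ children produces its next child at rate $a+\alpha j$. Let $\sigma_u$ be the birth time of $u$, with $\sigma_u=\infty$ if $u$ is never born. This happens only for $\alpha<0$, and even then every node that is born eventually has at least two children. Put
\[
Y(t)=\{u:\sigma_u\le t\},\qquad N(t)=|Y(t)|,\qquad t_s=\inf\{t:N(t)=s\},\qquad Y_s=Y(t_s).
\]

We recall some standard facts. A tree with $s$ nodes has total birth rate $s-\alpha$, whatever its shape. Therefore the sequences $(t_s)$ and $(Y_s)$ are independent. Also, $N(t)-1$ is negative binomial with parameters $a$ and $e^{-t}$, so it has mean $a(e^t-1)$. The process $e^{-t}N(t)$ is bounded in every $L^p$ and converges almost surely to a Gamma$(a,1)$ variable $W$. In particular,
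\begin{equation}\label{eq:ts}
t_s-\log s\to-\log W\quad\text{almost surely.}
\end{equation}
The mean birth rate of a node of age $x$ is $ae^{\alpha x}$. Hence, for $z\ge1$,
\begin{equation}\label{eq:rho}
\E\sum_{|u|=j}e^{-z\sigma_u}=\rho(z)^j,\qquad\text{where }\rho(z)=\frac{a}{z-\alpha}.
\end{equation}
Note that $\rho(1)=1$, and $\rho(z)<1$ for $z>1$.

Let $G\subseteq\U$ be a deterministic antichain, that is, a set in which no node is a strict ancestor of another. The subtrees rooted in $G$ are disjoint, so $W\ge\sum_{u\in G}e^{-\sigma_u}W_u$, where the $W_u$ are copies of $W$ independent of $(\sigma_u)_{u\in G}$. Conditioning on these birth times and using Jensen's inequality, we get
\begin{equation}\label{eq:antichain}
\Big\|\sum_{u\in G}e^{-\sigma_u}\Big\|_p\le\frac{\|W\|_p}{a}<\infty\qquad\text{for all }p\ge1 .
\end{equation}

To construct the $\alpha$-attachment tree, run two independent copies $Y^{(1)},Y^{(2)}$ of $Y$, name their roots $1$ and $2$, and join the roots by an edge. A vertex with $j$ children then has degree $j+1$, so the tree seen when the total size reaches $n$ is $T_n$. From now on, children, descendants and subtrees in $T_n$ refer to the two halves. In particular, vertex $2$ does not count as a descendant of vertex $1$.

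Let $J$ be the size of the first half of $T_n$. It is a function of the jump times, so the halves are $Y^{(1)}_J$ and $Y^{(2)}_{n-J}$, where $J$, $(Y_s^{(1)})_{s\ge1}$ and $(Y^{(2)}_s)_{s\ge1}$ are independent. The sizes of the halves form a P\'olya urn, so for $1\le j\le n-1$,
\[
\P\{J=j\}=\frac{\gamma_{j-1}(a)\gamma_{n-1-j}(a)}{\gamma_{n-2}(2a)},\qquad\text{where }\gamma_i(x)=\frac{\Gamma(i+x)}{\Gamma(x)\,i!}\sim\frac{i^{x-1}}{\Gamma(x)} .
\]
Let $\Pi_n(s)=\P\{J<s\}$. Summing over $j$ gives
\begin{equation}\label{eq:urn}
\Pi_n(s)\le C\Big(\frac sn\Big)^a\ \text{ for all }s\ge1,\qquad
\Pi_n(s)\sim\frac{\Gamma(2a)}{a\Gamma(a)^2}\Big(\frac sn\Big)^a\ \text{ as }s\to\infty,\ \frac sn\to0 .
\end{equation}
(The first bound is trivial for $s>n/2$.)

Next we compare the future of the process with independent copies of $Y$. Stop either $Y$ or the pair $(Y^{(1)},Y^{(2)})$ when the total size is $L\ge2$, and restart the clock. Call the $L$ existing vertices \emph{old} and all later ones \emph{new}. The total birth rate at this moment is $\Lambda=L-\alpha$ for $Y$ and $\Lambda=L-2\alpha$ for the pair. Let $F(t)$ be the forest of new vertices at time $t$ on the new clock. Let $F_m(t)$ be the forest obtained from $m$ independent copies of $Y(t)$ by deleting their roots. In each forest, list the components in order of appearance.

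\begin{lem}\label{lem:restart}
There is a coupling in which $F_{\lfloor\Lambda/a\rfloor}(t)\subseteq F(t)\subseteq F_{\lceil\Lambda/a\rceil}(t)$ for all $t\ge0$. Here inclusion means that the $i$-th component of one forest is a subtree of the $i$-th component of the next, with the same root.
\end{lem}

\begin{proof}
Once $j$ components have appeared, the next one appears at rate $\Lambda+\alpha j$ in $F$ and at rate $ma+\alpha j$ in $F_m$. (If $\alpha<0$ these rates are multiples of $|\alpha|$, and arrivals stop when the rate reaches zero.) Each component grows as an independent copy of $Y$. In all three forests, obtain the $j$-th waiting time by dividing the same standard exponential variable by the relevant rate, and use the same copy of $Y$ for the $j$-th component.
\end{proof}

\subsection{Deletion times}\label{sec:deletion}
The two algorithms can be treated together. Give every vertex $v$ a \emph{delay} $\omega_v>0$, and delete $v$ exactly $\omega_v$ time units after it first becomes a leaf. Let $S_h$ be the set of vertices of $T_n$ deleted strictly after time $h$. There are two cases.
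\begin{itemize}
\item \emph{Unit delays:} $\omega_v=1$, and $h$ ranges over the nonnegative integers. Then $S_h$ is the set left after $h$ rounds of leaf stripping.
\item \emph{Exponential delays:} the $\omega_v$ are independent standard exponentials, independent of the growth process, and $h$ ranges over $[0,\infty)$. By lack of memory, each deleted vertex is uniform among the current leaves. So $(S_h)$ runs through the sets produced by random leaf removal.
\end{itemize}
The nodes of each copy of $Y$ carry delays in the same way, and in Lemma~\ref{lem:restart} corresponding nodes receive the same delay.

For a finite rooted tree $T$, let $D(T)$ be the largest sum of delays along a path starting at the root, both ends included. With unit delays this is the height plus one. Given $h$, call a vertex $v$ of $T$ \emph{tall} if $D(T^{v,\downarrow})>h$. Ancestors of tall vertices are tall, and a tall vertex stays tall as the tree grows.

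\begin{lem}\label{lem:tall}
The following hold in $T_n$.
\begin{enumerate}
\item Every vertex of $S_h$ is tall.
\item If $v\neq w$ are tall and neither is a descendant of the other, then $v\in S_h$.
\item A vertex with two tall children belongs to $S_h$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $v$, and root each component $Q$ of $T_n-v$ at its neighbour of $v$. Consider the modified process in which $v$ is never deleted. In it, a vertex of $Q$ becomes a leaf exactly when all its children in $Q$ are gone, so by induction the root of $Q$ is deleted at time $D(Q)$. The true process agrees with the modified one as long as $v$ is present. Hence $v$ is deleted at time $\omega_v+d_v$, where $d_v$ is the second largest of the numbers $D(Q)$, and $d_v=0$ if there is only one component.

All the components but one, say $Q_0$, are subtrees of children of $v$. The largest value of $D$ on these is $D(T_n^{v,\downarrow})-\omega_v$, with the empty maximum read as $0$. Therefore
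\[
\min\big(D(T_n^{v,\downarrow}),\,D(Q_0)\big)\le\omega_v+d_v\le D(T_n^{v,\downarrow}).
\]
The upper bound gives (i). In (ii), $w$ lies in $Q_0$, and the path from the root of $Q_0$ to $w$ can be continued along any path descending from $w$. So $D(Q_0)>h$, and the lower bound applies. In (iii) we have $d_v>h$.
\end{proof}

\subsection{Tail bounds and a limit law for the height}
Let $B_h$ be the time at which the root of $Y$ becomes tall, and let $\tau_h$ be the size of the tree at that time:
\[
\tau_h=\min\{s:D(Y_s)>h\},\qquad B_h=t_{\tau_h}.
\]
The right normalization for our problem turns out to be
\[
\beta_h=\E e^{-B_h}.
\]
It is nonincreasing in $h$, and $\beta_0=1$. We use the following result of A\"id\'ekon \cite[Theorem 1.1 and Corollary 3.5, in the arXiv numbering]{aidekon}.

\begin{thmA}
Let $(V(x))$ be a branching random walk on $\R$, started at $0$, whose offspring point process is non-lattice and may be infinite. With sums taken over the first generation, put $X=\sum e^{-V(x)}$ and $\tilde X=\sum V(x)_+e^{-V(x)}$. Suppose that
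\[
\E\sum1>1,\qquad\E X=1,\qquad\E\sum V(x)e^{-V(x)}=0,
\]
and that $\sum V(x)^2e^{-V(x)}$, $X(\log X)_+^2$ and $\tilde X(\log\tilde X)_+$ have finite means. Suppose also that the process survives almost surely. Let $M_j$ be the minimal position in generation $j$. Then $M_j-\frac32\log j$ converges in distribution to a finite random variable, and
\[
\P\{M_j\le\tfrac32\log j-y\}\le C(1+y)e^{-y}\qquad\text{for all }j\ge1,\ y\ge0 .
\]
\end{thmA}

Let $\psi=\log\rho$ for unit delays and $\psi=\rho-1$ for exponential delays. In both cases $z\psi'(z)-\psi(z)$ is increasing on $[1,\infty)$, negative at $z=1$, and positive for large $z$. Let $\theta>1$ be its zero, put $\nu=-\psi'(\theta)$, and fix $\lambda\in(1,\theta)$. For unit delays $\nu=1/(\theta-\alpha)=\nu_\alpha$; in particular $\theta=e$ and $\nu=1/e$ if $\alpha=0$. For exponential delays $\theta=1+\sqrt a$ and $\nu=\theta^{-2}$.

\begin{lem}\label{lem:height}
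For either kind of delay, the following hold.
\begin{enumerate}
\item There is $c_0>0$ such that $\beta_h\sim c_0h^{-3/(2\theta)}e^{-\nu h}$ as $h\to\infty$.
\item For all $h$ and all $t\in\R$, we have $\P\{B_h\le t\}\le C(\beta_he^t)^\lambda$.
\item The family $(B_h+\log\beta_h)_h$ is tight. As $h\to\infty$ it converges in distribution to a variable $B$ with $\E e^{-B}=1$.
\item The family $(\beta_h\tau_h)_h$ is bounded in every $L^p$. As $h\to\infty$ it converges in distribution to a variable $\xi\in(0,\infty)$. With $W$ independent of $\xi$, we have $B\overset d=\log(\xi/W)$, and so $\E[1/\xi]=1/a$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\ell(u)$ be the sum of the delays of the strict ancestors of $u$, and set
\[
G_h=\{u\in\U:\sigma_u<\infty,\ \ell(u)\le h<\ell(u)+\omega_u\}.
\]
The root of $Y(t)$ is tall exactly when $Y(t)$ meets $G_h$, so $B_h=\min_{u\in G_h}\sigma_u$. Almost surely the ray of first children meets every $G_h$, so $B_h<\infty$.

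Let $r=1$ for unit delays, and let $r>0$ be arbitrary for exponential delays. Then $(\sigma_u:u\in G_{jr})_{j\ge0}$ is a branching random walk. For unit delays this holds because $G_j$ is the $j$-th generation. For exponential delays it holds because, given the history up to level $h$, the residual delays $\ell(u)+\omega_u-h$, $u\in G_h$, are independent standard exponentials, and nothing has been revealed about the offspring of these nodes. In the exponential case a node of generation $j$ satisfies $\ell(u)\le h<\ell(u)+\omega_u$ with probability $e^{-h}h^j/j!$. So in both cases \eqref{eq:rho} gives
\[
\E\sum_{u\in G_h}e^{-z\sigma_u}=e^{h\psi(z)},\qquad z\ge1 .
\]

We apply Theorem A to the positions $V(u)=\theta(\sigma_u-\nu jr)$, $u\in G_{jr}$. The last display and its derivative at $z=\theta$ give $\E X=1$ and $\E\sum Ve^{-V}=0$. The set $G_r$ is nonempty, and with positive probability it contains the first two children of the root, whose birth times have densities. So the walk is supercritical and non-lattice. Since $\theta>1$, we have $(1+V(u)^2)e^{-V(u)}\le Ce^{-\sigma_u}$ for $u\in G_r$. Given the delays, $G_r$ is contained in a deterministic antichain, so \eqref{eq:antichain} yields the three integrability conditions.

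Put $b_h=\nu h+\frac3{2\theta}\log(1+h)$. By Theorem A, $B_h-b_h$ converges in distribution along the multiples of $r$. For exponential delays take $r=1/i$ with $i\in\N$. The limit $B^*$ does not depend on $i$, since the integers form a common subsequence. Now $B_h$ is monotone in $h$, and $b_h$ varies by $O(1/i)$ between consecutive multiples of $1/i$. Letting $i\to\infty$ shows that $B_h-b_h$ converges to $B^*$ along the reals as well.

For either kind of delay, the tail bound in Theorem A and the inequality $B_h\ge B_{\lfloor h\rfloor}$ give
\begin{equation}\label{eq:lefttail}
\P\{B_h\le b_h-y\}\le Ce^{-\lambda y}\qquad\text{for all $h$ and all }y\in\R .
\end{equation}
(For $h<1$ use $B_h\ge0$.) As $\lambda>1$, the variables $e^{b_h-B_h}$ are uniformly integrable, and hence $e^{b_h}\beta_h\to c_0:=\E e^{-B^*}\in(0,\infty)$. This proves (i). By monotonicity, $\beta_h$ is bounded below and $B_h$ is tight on bounded ranges of $h$. So (ii) follows from \eqref{eq:lefttail}, and (iii) holds with $B=B^*+\log c_0$.

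We turn to (iv). The first child of the root becomes tall at its birth time plus a copy of $B_h$. By (iii) there is thus $M\ge1$ such that, for every $h$, the root has a tall child at time $t=\log(M/\beta_h)$ with probability at least $1/2$. By Lemma~\ref{lem:restart}, for every $L\ge2$,
\[
\P\{B_h>t_L+t\}\le2^{-\lfloor(L-\alpha)/a\rfloor}.
\]
Let $s=\lceil4Le^t\rceil$. Since $\E N(t_L+t)=\alpha+(L-\alpha)e^t\le2Le^t$, Markov's inequality gives $\P\{t_s>t_L+t\}\ge1/2$. This event is independent of $\{\tau_h>s\}$, and together the two events imply $B_h>t_L+t$. Consequently
\[
\P\{\beta_h\tau_h>4ML+1\}\le\P\{\tau_h>s\}\le2\cdot2^{-\lfloor(L-\alpha)/a\rfloor},
\]
which proves the moment bounds.

Finally, $\tau_h\to\infty$ almost surely, so \eqref{eq:ts} and (iii) show that $\log(\beta_h\tau_h)-\log W$ converges in distribution to $B$. The two terms are independent. The characteristic function of $-\log W$ is $x\mapsto\Gamma(a-\mathrm ix)/\Gamma(a)$, which has no zeros. Dividing by it and using L\'evy's continuity theorem, we see that $\log(\beta_h\tau_h)$ converges in distribution to a finite variable $\log\xi$ with $B\overset d=\log(\xi/W)$. Then $1=\E e^{-B}=a\,\E[1/\xi]$.
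\end{proof}

We can now define the constants of Theorem~\ref{thm:general}. Put
\begin{equation}\label{eq:kappa}
\kappa=\left(\frac{\Gamma(2a)}{a\Gamma(a)^2}\,\E\,\xi^a\right)^{1/a}\in(0,\infty).
\end{equation}
We call this number $\kappa_\alpha$ for unit delays and $\kappa'_\alpha$ for exponential delays.

\section{Proof of Theorem \ref{thm:main}}

Throughout this section we write
\[
\mu=n\beta_h .
\]
We show that $S_h$ misses the root with probability about $(\kappa/\mu)^a$, and that it has about $\mu$ vertices. Both estimates are proved for every $\alpha$ and both kinds of delay, because they are needed again for Theorem~\ref{thm:general}.

\subsection{Survival of the root}

\begin{lem}\label{lem:root}
For all $n\ge2$ and all $h$, we have $\P\{1\notin S_h\}\le C\mu^{-a}$. If $h\to\infty$ and $\mu\to\infty$, then $\P\{1\notin S_h\}\sim(\kappa/\mu)^a$.
\end{lem}

\begin{proof}
For $i=1,2$, let $E_i$ be the event that vertex $i$ is not tall in $T_n$, and let $\tau_h^{(i)}$ be the copy of $\tau_h$ defined by $Y^{(i)}$. Thus $E_1=\{J<\tau_h^{(1)}\}$ and $E_2=\{n-J<\tau_h^{(2)}\}$. By independence and symmetry,
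\[
\P\{E_1\}=\P\{E_2\}=\E\,\Pi_n(\tau_h).
\]
Parts (i) and (ii) of Lemma~\ref{lem:tall} give $E_1\subseteq\{1\notin S_h\}\subseteq E_1\cup E_2$. By \eqref{eq:urn}, we have $\mu^a\Pi_n(\tau_h)\le C(\beta_h\tau_h)^a$. Lemma~\ref{lem:height}(iv) now proves the first claim, and shows that the variables $\mu^a\Pi_n(\tau_h)$ are uniformly integrable.

Suppose that $h,\mu\to\infty$. Then $\tau_h\to\infty$ and $\tau_h/n=\beta_h\tau_h/\mu\to0$ in probability. By the second part of \eqref{eq:urn}, $\mu^a\Pi_n(\tau_h)$ converges in distribution to $\xi^a\,\Gamma(2a)/(a\Gamma(a)^2)$. Hence $\mu^a\P\{E_1\}\to\kappa^a$.

It remains to show that $\{1\notin S_h\}\setminus E_1$ has probability $o(\mu^{-a})$. On this event $E_2$ occurs, and by Lemma~\ref{lem:tall}(iii) vertex $1$ has at most one tall child. Let $E'$ be the event that the root of $Y^{(1)}_{\lceil n/2\rceil}$ has at most one tall child. If $J\ge n/2$ then $E'$ occurs, and if $J<n/2$ then $\tau_h^{(2)}>n/2$. The event $E'$ depends only on the sequence $(Y^{(1)}_s)$ and its delays, so it is independent of $E_2$. Therefore
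\[
\P\big\{\{1\notin S_h\}\setminus E_1\big\}\le\P\{E'\}\,\P\{E_2\}+\P\{\beta_h\tau_h>\mu/2\}.
\]
The last term is $o(\mu^{-a})$ by Lemma~\ref{lem:height}(iv), so it suffices to prove that $\P\{E'\}\to0$. By Lemma~\ref{lem:height}(iii), the times at which the first two children of the root of $Y$ become tall differ from $-\log\beta_h$ by tight random variables. By \eqref{eq:ts}, $t_{\lceil n/2\rceil}$ differs from $\log n=-\log\beta_h+\log\mu$ by a tight random variable. Since $\mu\to\infty$, both children are tall at time $t_{\lceil n/2\rceil}$ with probability tending to one.
\end{proof}

\subsection{The number of surviving vertices}

\begin{lem}\label{lem:size}
For every $\de\in(0,1)$ and $p\in\N$ there is $C$ such that, for all $n\ge2$ and all $h$,
\[
\P\big\{\big||S_h|-\mu\big|>\de\mu\big\}\le C\mu^{-p}.
\]
\end{lem}

The idea is to restart the process when its size is a small multiple of $\mu$. The number of tall vertices is then comparable to a sum of order $\mu$ independent terms, and the next lemma shows that these terms have bounded moments. Let $H(t)$ be the number of tall vertices of $Y(t)$ other than the root.

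\begin{lem}\label{lem:moments}
For all $h$ and all $t\ge0$,
\begin{equation}\label{eq:mean}
a(\beta_he^t-1)\le\E H(t)\le a\beta_he^t .
\end{equation}
For every $M\ge1$ and $p\in\N$, the norm $\|H(t)\|_p$ is bounded uniformly over all $h$ and $t$ with $\beta_he^t\le M$.
\end{lem}

\begin{proof}
Births occur at mean rate $ae^x$ at time $x$, and a node born at time $x$ is tall at time $t$ with probability $\P\{B_h\le t-x\}$. So
\[
\E H(t)=\int_0^tae^x\,\P\{B_h\le t-x\}\,dx=a\,\E\big(e^{t-B_h}-1\big)_+ ,
\]
which gives \eqref{eq:mean}.

Now suppose that $\beta_he^t\le M$. Let $H_j$ be the contribution of generation $j$ to $H(t)$, and put $Z_j=\sum_{|u|=j}e^{-\lambda\sigma_u}$. Given the birth times in generation $j$, the variable $H_j$ is a sum of independent Bernoulli variables. By Lemma~\ref{lem:height}(ii), its conditional mean is at most $CZ_j$. The $i$-th factorial moment of such a sum is at most the $i$-th power of its mean, so $\E H_j^p\le C\sum_{i=1}^p\E Z_j^i$. Since $Z_j\le\sum_{|u|=j}e^{-\sigma_u}$, the Cauchy--Schwarz inequality, \eqref{eq:rho} and \eqref{eq:antichain} give
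\[
\E Z_j^i\le(\E Z_j)^{1/2}\big(\E Z_j^{2i-1}\big)^{1/2}\le C\rho(\lambda)^{j/2},\qquad1\le i\le p,
\]
with $C$ independent of $j$. Hence $\|H(t)\|_p\le\sum_{j\ge1}\|H_j\|_p\le C\sum_{j\ge1}\rho(\lambda)^{j/(2p)}$, which is finite because $\rho(\lambda)<1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
By enlarging $C$, we may assume that $\mu$ is large; recall that $n\ge\mu$. Put $\eta=\de/5$ and $L=\lceil\eta\mu\rceil$. Restart the clock when the pair $(Y^{(1)},Y^{(2)})$ has $L$ vertices, and use the coupling of Lemma~\ref{lem:restart}. Define times $0<t^-<t^+$ on the new clock by
\[
Le^{t^\pm}=(1\pm\eta)n,\qquad\text{so that}\qquad\beta_he^{t^\pm}=\frac{(1\pm\eta)\mu}{L}\le\frac2\eta .
\]
Let $m$ be $\lfloor\Lambda/a\rfloor$ or $\lceil\Lambda/a\rceil$; then $ma=L+O(1)$. For $t=t^\pm$, the variables $e^{-t}(N(t)-1)$ and $H(t)$ have bounded moments of every order, the latter by Lemma~\ref{lem:moments}. By the Marcinkiewicz--Zygmund inequality, a sum of $m$ independent copies of either variable has $2p$-th central moment $O(L^p)$. So for any fixed $c>0$, such a sum is within $cL$ of its mean with probability $1-O(L^{-p})$. Using the coupling, \eqref{eq:mean} and $\E N(t)-1=a(e^t-1)$, we conclude that the following hold with probability $1-O(\mu^{-p})$.
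\begin{itemize}
\item[(a)] For $t=t^\pm$, the total size $L+|F(t)|$ lies between $(1-\eta/2)Le^t$ and $(1+\eta/2)Le^t$.
\item[(b)] The forest $F(t^+)$ has at most $(1+\eta)\mu+L$ tall vertices.
\item[(c)] The forest $F_{\lfloor\Lambda/a\rfloor}(t^-)\subseteq F(t^-)$ has at least $(1-\eta)\mu-2L$ tall vertices.
\end{itemize}
By a union bound, the following also holds, except with probability at most $m\,\E H(t^-)^{p+1}/L^{p+1}=O(\mu^{-p})$.
\begin{itemize}
\item[(d)] None of the copies of $Y$ forming $F_{\lfloor\Lambda/a\rfloor}(t^-)$ contributes more than $L$ tall vertices.
\end{itemize}

Assume (a)--(d). Since $(1-\eta)(1+\eta/2)<1<(1+\eta)(1-\eta/2)$, the tree $T_n$ appears between times $t^-$ and $t^+$. There are $L$ old vertices, so Lemma~\ref{lem:tall}(i) and (b) give
\[
|S_h|\le(1+\eta)\mu+2L\le(1+\de)\mu .
\]
For the lower bound, note that $(1-\eta)\mu-2L\ge(1-4\eta)\mu>L$. By (c) and (d), at least two components of $F(t^-)$ contain tall vertices. Thus for every new tall vertex $v$ of $T_n$ there is a tall vertex $w$ in another component of the forest of new vertices. Neither of $v,w$ descends from the other, so $v\in S_h$ by Lemma~\ref{lem:tall}(ii). Now (c) gives $|S_h|\ge(1-\de)\mu$.
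\end{proof}

\subsection{Choosing the number of rounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\alpha=0$ and unit delays. Then $a=1$, $\theta=e$, $\nu=1/e$, and $R_k=S_{m_n-k}$. By Lemma~\ref{lem:height}(i), we have $\beta_h/\beta_{h+1}\to e^{1/e}$. By the same estimate and the definition of $m_n$, there are absolute constants $c_1,c_2>0$ such that, for each fixed $k$ and all large $n$,
\begin{equation}\label{eq:k}
c_1e^{k/e}\le n\beta_{m_n-k}\le c_2e^{k/e}.
\end{equation}

For (i), let $k=\lceil e\log(c/\e)\rceil$ and $h=m_n-k$. For large $n$, \eqref{eq:k} gives $c_1c/\e\le\mu\le2c_2c/\e$. By Lemmas~\ref{lem:root} and~\ref{lem:size}, the probability that $1\notin S_h$ or $|S_h|>2\mu$ is $O(1/\mu)$. This is at most $\e$ once $c$ is large enough.

For the other two parts, fix $\eta>0$ with $(1+\eta)^3\le1+\de$ and $(1-\eta)^3\ge1-\de$. For (ii), let $h$ be the largest integer with $n\beta_h\ge(1+\eta)\kappa_0/\e$. Then $h\to\infty$ with $n$, so for large $n$,
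\[
(1+\eta)\kappa_0/\e\le\mu\le(1+\eta)^2e^{1/e}\kappa_0/\e .
\]
By \eqref{eq:k} and the monotonicity of $\beta_h$, we have $k:=m_n-h=e\log(1/\e)+O(1)$. For small $\e$ and large $n$, Lemmas~\ref{lem:root} and~\ref{lem:size} give
\[
\P\{1\notin S_h\}+\P\{|S_h|>(1+\eta)\mu\}\le\frac{1+\eta/2}{1+\eta}\,\e+O(\e^2)\le\e ,
\]
and (ii) follows.

For (iii), let $h$ be the least integer with $n\beta_h\le(1-\eta)\kappa_0/\e$. Again $h\to\infty$ with $n$, and $n\beta_h$ is of order $1/\e$. So Lemma~\ref{lem:root} gives $\P\{1\notin S_h\}>\e$ for small $\e$ and large $n$. The sets are nested, so every $k$ with $\P\{1\in R_k\}\ge1-\e$ has $R_k\supseteq S_{h-1}$. We have $n\beta_{h-1}>(1-\eta)\kappa_0/\e$, and Lemma~\ref{lem:size} gives
\[
\P\{|S_{h-1}|\ge(1-\eta)n\beta_{h-1}\}\ge1-O(\e^2)\ge1-\e .
\]
This proves the first claim. Finally, take $n=\lfloor(1-\eta)\kappa_0/(\e\beta_j)\rfloor$ and let $j\to\infty$. Then $h=j$ for large $j$, and $n\beta_{h-1}\to(1-\eta)e^{1/e}\kappa_0/\e$. The last display now gives the second claim.
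\end{proof}

\section{Proof of Theorem \ref{thm:general}}

\begin{proof}
Let $A$ stand for $A_K(T_n)$ in the case of unit delays and for $A'_K(T_n)$ in the case of exponential delays. If $|S_h|\le K$ then $A\supseteq S_h$. If $|S_h|>K$ then $A\subseteq S_h$, and for unit delays even $A\subseteq S_{h+1}$. By Lemma~\ref{lem:height}(i), $\beta_{h+1}/\beta_h\to e^{-\nu}$; in particular this ratio is bounded away from zero over the integers $h\ge0$.

For (i) we may assume that $K<n$. Let $h\ge1$ be the least integer with $n\beta_h\le K/2$. Then $n\beta_h\ge cK$, and Lemmas~\ref{lem:root} and~\ref{lem:size} give
\[
\P\{1\notin A\}\le\P\{1\notin S_h\}+\P\{|S_h|>K\}\le CK^{-a}.
\]

Now let $K\to\infty$ and $n/K\to\infty$, and fix $\eta\in(0,1)$. Say that an event is \emph{typical} if it fails with probability $o(K^{-a})$. Every $h$ used below has $n\beta_h$ of order $K$. Hence $h\to\infty$, the asymptotic formula of Lemma~\ref{lem:root} applies, and by Lemma~\ref{lem:size} the ratio $|S_h|/(n\beta_h)$ is typically within any fixed distance of $1$.

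For (ii), first let $h$ be the least integer with $n\beta_h\le(1-\eta)K$. Then typically $A\supseteq S_h$, and $n\beta_h\ge(1-\eta-o(1))e^{-\nu}K$. So
\[
\limsup K\,\P\{1\notin A\}^{1/a}\le e^\nu\kappa_\alpha/(1-\eta).
\]
Next let $h$ be the least integer with $n\beta_h\le(1+\eta)K$. Then typically $|S_{h-1}|>K$, and hence $A\subseteq S_h$. So
\[
\liminf K\,\P\{1\notin A\}^{1/a}\ge\kappa_\alpha/(1+\eta).
\]
As $\eta$ is arbitrary, all limit points lie in $[\kappa_\alpha,e^\nu\kappa_\alpha]$. Conversely, fix $x\in(e^{-\nu},1)$, and take $K=h\to\infty$ and $n=\lfloor xK/\beta_h\rfloor$. Then typically $|S_h|\le K<|S_{h-1}|$, so that $A=S_h$. Hence $K\,\P\{1\notin A\}^{1/a}\to\kappa_\alpha/x$. The set of limit points is closed, so it is the whole interval.

For (iii), the parameter $h$ is real, and Lemma~\ref{lem:height}(i) lets us choose $h^\pm$ with $n\beta_{h^\pm}\sim(1\pm\eta)K$. Typically $S_{h^-}\subseteq A\subseteq S_{h^+}$. So all limit points of $K\,\P\{1\notin A\}^{1/a}$ lie between $\kappa'_\alpha/(1+\eta)$ and $\kappa'_\alpha/(1-\eta)$. Letting $\eta\to0$ completes the proof.
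\end{proof}

\section{Proof of Theorem \ref{thm:const}}

Let $\alpha=0$. We first derive an equation for the limit law in Lemma~\ref{lem:height}. Put $\phi_h(t)=\P\{B_h\le t\}$, and let $\chi_h(t)$ be the probability that the root of $Y(t)$ has a tall child. The children of the root are born at the points of a Poisson process of rate one, so
\[
\chi_h(t)=1-\exp\Big(-\int_{-\infty}^t\phi_h(y)\,dy\Big).
\]
Conditioning on the delay of the root, we get $\phi_h=\chi_{h-1}$ for unit delays and $h\ge1$, and
\[
\phi_h(t)=e^{-h}+\int_0^he^{-y}\chi_{h-y}(t)\,dy,\qquad t\ge0,
\]
for exponential delays.

Let $\phi(t)=\P\{B\le t\}$, which is continuous because $W$ has a density. Let $\chi(t)=1-\exp(-\int_{-\infty}^t\phi)$. By parts (ii) and (iii) of Lemma~\ref{lem:height} and dominated convergence, $\phi_h(t-\log\beta_h)\to\phi(t)$ and $\chi_h(t-\log\beta_h)\to\chi(t)$. The convergence is locally uniform, since the functions are monotone and the limits are continuous. Also $\beta_{h-y}/\beta_h\to e^{\nu y}$, where $\nu=1/e$ for unit delays and $\nu=1/4$ for exponential delays. Passing to the limit, we obtain
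\begin{equation}\label{eq:wave}
\chi'=\phi\,(1-\chi),\qquad
\phi(t)=\begin{cases}\chi(t+1/e)&\text{for unit delays,}\\[2pt]
\int_0^\infty e^{-y}\chi(t+y/4)\,dy&\text{for exponential delays.}\end{cases}
\end{equation}

In this case \eqref{eq:kappa} reads $\kappa=\E\xi$, and $\E[1/\xi]=1$. Put $\zeta=\xi/\kappa$ and $g(x)=\E e^{-x\zeta}$. Since $W$ is a standard exponential,
\begin{equation}\label{eq:g}
\phi(t)=\P\{W\ge\xi e^{-t}\}=g(\kappa e^{-t}),\qquad g'(0)=-1,\qquad\int_0^\infty g(x)\,dx=\E[1/\zeta]=\kappa .
\end{equation}
All moments of $\zeta$ are finite, so $g$ is smooth on $[0,\infty)$. It is decreasing and integrable, so $xg(x)\to0$ as $x\to\infty$. This removes the boundary terms in the integrations by parts below.

\subsection{Leaf stripping}
For unit delays, \eqref{eq:wave} gives $\phi'(t)=\phi(t+1/e)(1-\phi(t))$. In terms of $g$, this says
\begin{equation}\label{eq:delay}
-xg'(x)=g(qx)\,(1-g(x)).
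\end{equation}
It follows that $\Psi(x)=(1-g(x))/x$ satisfies $\Psi(0)=1$ and $\Psi'(x)=-q\Psi(x)\Psi(qx)$. Gr\"onwall's inequality, applied to the supremum over $[0,x]$ of the absolute difference of two solutions, shows that the solution is unique. The formula for $\kappa_0$ now follows from \eqref{eq:g}.

Integrating \eqref{eq:delay} gives $\kappa_0=\kappa_0/q-\int_0^\infty g(x)g(qx)\,dx$. By Jensen's inequality $g(x)\ge e^{-x}$, so the last integral is at least $1/(1+q)$. Hence $\kappa_0\ge q/(1-q^2)>1.32$.

For the upper bound, call $r\in[1,2]$ \emph{good} if
\[
-xg'(x)\ge r\,g(x)\big(1-g(x)^{1/r}\big)\qquad\text{for all }x>0 .
\]
Taking a logarithmic derivative shows that this holds exactly when $(g(x)^{-1/r}-1)/x$ is nondecreasing. The value $1$ is good, by \eqref{eq:delay} and $g(qx)\ge g(x)$. We claim that if $r$ is good, then so is $s=\min(2,e^{r/e})$. Note that $s\ge r$.

Comparing the values of the nondecreasing function at $qx$ and $x$ gives
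\[
g(qx)\ge\frac{g(x)}{\big(q+(1-q)g(x)^{1/r}\big)^r}.
\]
Insert this into \eqref{eq:delay} and write $z=g(x)^{1/s}\in(0,1)$. We see that $s$ is good provided that
\begin{equation}\label{eq:convex}
\frac{1-z^s}{s(1-z)}\ge\big(q+(1-q)z^{s/r}\big)^r .
\end{equation}
The left side equals $\int_0^1(z+y(1-z))^{s-1}\,dy$, which is concave in $z\in[0,1]$ because $1\le s\le2$. The right side is convex because $s\ge r\ge1$. At $z=1$ both sides equal $1$, and at $z=0$ the inequality reads $1/s\ge q^r$, which holds by the choice of $s$. This proves \eqref{eq:convex} and the claim.

On $[1,2]$ the difference $e^{r/e}-r$ is bounded below by a positive constant. So finitely many applications of the claim show that $2$ is good. Thus $(g(x)^{-1/2}-1)/x$ is at least its limit at $0$, which is $1/2$. We conclude that
\[
\kappa_0=\int_0^\infty g(x)\,dx\le\int_0^\infty\frac{dx}{(1+x/2)^2}=2 .
\]

\subsection{Random leaf removal}
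For exponential delays, \eqref{eq:wave} gives $\phi'=4(\phi-\chi)$. Writing $\chi(t)=f(\kappa e^{-t})$, we obtain
\begin{equation}\label{eq:ode}
f=g+\tfrac14xg',\qquad-xf'=g\,(1-f),
\end{equation}
and $0\le f\le g$. The first identity gives $\int_0^\infty f=\frac34\kappa_0'$ and $\int_0^\infty fg=\frac78\int_0^\infty g^2$. Integrating the second gives $\int_0^\infty f=\kappa'_0-\int_0^\infty fg$. Therefore
\[
\kappa'_0=\frac72\int_0^\infty g(x)^2\,dx=\frac72\,\E[1/\Sigma],
\]
where $\Sigma$ is the sum of two independent copies of $\zeta$.

Let $z_j=\E\zeta^j$. Near $0$ we have
\[
1-g=x-\tfrac12z_2x^2+\tfrac16z_3x^3+O(x^4),\qquad
1-f=\tfrac54x-\tfrac34z_2x^2+\tfrac7{24}z_3x^3+O(x^4).
\]
Comparing the coefficients of $x^2$ and $x^3$ in the second identity of \eqref{eq:ode} gives $\frac34z_2=\frac54$ and $\frac7{12}z_3=\frac{11}8z_2$. So $z_2=5/3$ and $z_3=55/14$, and the first three moments of $\Sigma$ are $2$, $16/3$ and $125/7$. By the Cauchy--Schwarz inequality,
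\[
9=\big(\E[5-\Sigma]\big)^2\le\E[1/\Sigma]\;\E\big[\Sigma(5-\Sigma)^2\big]=\frac{305}{21}\,\E[1/\Sigma].
\]
Hence $\kappa'_0\ge1323/610>2.16$, which completes the proof of Theorem~\ref{thm:const}. \qed

\end{document}
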